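# Worst-Case Delay-Power Tradeoffs for Arrivals with a Given Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal delay-power tradeoff of an adaptive transmitter depends on the whole law of the arrivals. We ask which tradeoff is guaranteed by their mean and autocovariance alone. For divisible traffic, an unlimited buffer and quadratic power, we give the exact answer at every delay under two conditions. The autocovariance is a positive combination of geometric sequences with ratios in $[0,\rho]$, and the coefficient of variation is at most $(1-\rho)/(\sqrt2(1+\rho))$. The answer is the tradeoff of the best nonnegative linear filter. We prove this by constructing Markov-modulated arrivals, with the prescribed moments, on which no causal policy beats the filter. Some bound on the coefficient of variation is needed for such arrivals to exist.

In the same model, for the moments of any finite arrival chain with positive transition probabilities, the worst-case excess power at delay $D$ is asymptotic to $4v/(9D)$, where $v$ is the asymptotic variance. The order $1/D$ persists for bounded integer arrivals, integer rates and any strictly convex power function, provided the mean is a non-integer above one. In that setting the excess power of the chain itself is exponentially small.

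## I. Introduction

A transmitter saves power by spreading its packets over time, and pays for this in delay. How much it can save depends on the traffic. In practice, traffic models are often fitted to the measured mean and autocovariance, so it matters how much of the predicted saving these measurements support.

The tradeoff is well understood when the law of the traffic is given. For independent arrivals and a smooth, strictly convex power function, the power in excess of its infimum decays like $D^{-2}$ in the average delay $D$, up to logarithmic factors. This is the square-root law of Berry and Gallager [2], extended by Neely [3]. Finite rate sets are treated in [3], [4].

For Markovian arrivals, Zhao, Chen, Lee and Shroff [1] computed the entire tradeoff curve by linear programming and showed that threshold policies attain it. Their Fig. 6 compares three arrival chains with a common mean and lag-one covariance, and finds different curves. Two of these chains, $\mathcal A_1$ and $\mathcal A_3$, are time reversals of each other, so their covariances agree at every lag. This suggests a question. *Among all arrival processes with a given mean and autocovariance, how bad can the optimal tradeoff curve be?*

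For queues without rate control, Li and Hwang [5] used second-order statistics to predict performance. Hajek and He [6] and Andersen and Nielsen [7] showed, within particular families of inputs, that such predictions can be poor. On the scheduling side, Khojastepour and Sabharwal [8] connected robust schedulers under a maximum-delay constraint with low-pass filters. Nakahira, Ferragut and Wierman [9] minimized rate variance among distributed deadline schedulers. To our knowledge, the worst case of the optimally controlled queue under a given autocovariance has not been determined.

In this work, we determine it for quadratic power and divisible traffic. The delay and power of a linear filter depend only on the given moments, so filters provide an upper bound. Our main result is that this bound is exact at every delay, under the two conditions stated in the abstract. In the worst case, therefore, knowing the full traffic law and solving the Markov decision problem gains nothing over a fixed filter.

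In linear-quadratic control, linear policies are minimax because a Gaussian law is least favorable; see, e.g., [10]. That argument is unavailable here, since the backlog must stay nonnegative and its cost is linear. Our least favorable source either stays silent or sends a batch that lifts the filter output to a fixed ceiling. It is a dynamic relative of the two-point laws of Scarf [11] and of Xin and Goldberg [12] in inventory theory. The difficulty is to match the covariance exactly at every lag while keeping the filter optimal.

We then consider general arrival chains. For the moments of any finite chain with positive transition probabilities, the worst-case excess power is asymptotic to $4v/(9D)$. Hence second-order statistics cannot guarantee the square-root law. In all our lower bounds, the arrival process depends on the delay target.

Section II gives the model, and Section III studies filter policies. Section IV constructs the worst-case arrivals, and Section V treats general chains and integer rates. Sections VI and VII contain numerical results and conclusions.

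## II. System Model

We consider the slotted link of [1] over a static channel. The arrivals $a[n]\ge0$, $n\in\mathbb Z$, form a stationary process with mean $\alpha>0$ and autocovariance $R(k)$. We write
$$\sigma^2=R(0),\qquad v=\sum_{k\in\mathbb Z}R(k),$$
and denote the set of all such processes by $\mathcal A(\alpha,R)$.

Let $q[n]$ and $r[n]$ be the backlog before and after transmission in slot $n$. With $r[0]=0$ and transmission rate $s[n]$,
$$q[n]=r[n-1]+a[n],\qquad r[n]=q[n]-s[n],\qquad 0\le s[n]\le q[n].$$
A policy may depend on the law of the arrivals. It chooses $s[n]$ from the information $\mathcal F_n$, which consists of all arrivals up to slot $n$ and independent private randomness.

The buffer is unlimited. Except in Section V-B, arrivals and rates are real numbers and the power is $P(s)=s^2$. These choices differ from [1], whose integer model we return to in Corollary 1 and Theorem 4.

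Write $\langle x\rangle=\limsup_{T}T^{-1}\sum_{n=1}^T\mathbb E\,x[n]$. By Little's law, the average delay is $\langle q\rangle/\alpha=1+\langle r\rangle/\alpha$. Since $\mathbb E\,r[T-k]\ge\mathbb E\,r[T]-k\alpha$, a finite delay forces
$$\mathbb E\,r[T]=O(\sqrt T).\tag{1}$$
The average rate therefore converges to $\alpha$. In particular, a linear term in $P$ only adds a constant, so our results cover every strictly convex quadratic power function.

The optimal tradeoff of a process $a$ and the worst-case tradeoff are
$$\Delta_a(D)=\inf\{\langle s^2\rangle-\alpha^2:\ \langle q\rangle\le\alpha D\},\qquad \Delta^*(D)=\sup_{a\in\mathcal A(\alpha,R)}\Delta_a(D).\tag{2}$$

## III. Delay-Power Tradeoff of Filter Policies

In this section, we bound $\Delta^*$ from above by linear filters and describe the best filter. We then give a lower bound that applies to all policies.

### A. The Optimal Filter

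A *filter* is a finitely supported probability vector $(w_k)_{k\ge0}$, extended by zero to $k<0$. It transmits a fraction $w_k$ of each batch $k$ slots after its arrival. After a finite transient, $s[n]=\sum_kw_ka[n-k]$, and the delay is $1+\sum_kkw_k$. Consequently,
$$\Delta^*(D)\le\Phi(D):=\inf\Big\{\sum_{j,k}w_jw_kR(j-k):\ \sum_kkw_k\le D-1\Big\}.\tag{3}$$

We first focus on autocovariances that are finite sums
$$R(k)=\sum_l\sigma_l^2\rho_l^{|k|},\qquad \sigma_l>0,\quad 0\le\rho_l\le\rho<1,\tag{4}$$
with $0^0=1$. This class includes uncorrelated traffic, for which $\rho=0$. It also includes traffic modulated by an irreducible reversible finite chain with nonnegative eigenvalues, and superpositions of independent such sources.

Let $G(\omega)=\sum_kR(k)e^{ik\omega}$ be the spectral density, and put $\Lambda=(1+\rho)/(1-\rho)$. The minimum of $G$ is $G_{\min}=\sum_l\sigma_l^2(1-\rho_l)/(1+\rho_l)$, and
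$$\sigma^2/\Lambda\le G_{\min}\le\sigma^2\le v\le\Lambda\sigma^2.\tag{5}$$
For a filter $w$, we define
$$\phi_k=\sum_jw_jR(k-j),\qquad e_k=\phi_k-\phi_{k+1},\qquad d_k=w_k-w_{k+1}.$$

**Lemma 1.** Let $R$ satisfy (4) and let $D>1$. The infimum in (3) is attained by a filter with support $\{0,\dots,N-1\}$, where $N\ge2$, and with $\sum_kkw_k=D-1$. There are $\beta,\eta>0$ such that:

1. $e_k=\beta$ for $0\le k\le N-2$, $\ 0\le e_{N-1}\le\beta$, and $0\le e_k\le\rho e_{k-1}$ for $k\ge N$;
2. $d_k\ge\beta/v-(\beta-e_k)/G_{\min}$ and $d_k\ge\eta w_k$ for all $k\ge0$;
3. $w_0\le2\Lambda\eta$ and $\beta\le\Lambda G_{\min}\eta$.

*Proof:* See Appendix A. ∎

By part 1, the optimal filter satisfies
$$\Phi(D)=\sum_kw_k\phi_k=\phi_0-\beta(D-1).\tag{6}$$

For uncorrelated traffic we have $\phi=\sigma^2w$. Part 1 then shows that $w_k$ is proportional to $(\theta-k)^+$ for some $\theta\in(N-1,N]$. The mean of such a filter lies in $\big(\tfrac{N-2}3,\tfrac{N-1}3\big]$. Solving for the linear sequence with sum $1$ and mean $D-1$ gives
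$$\Phi(D)=\sigma^2\left[\frac1N+\frac{3(N+1-2D)^2}{N(N^2-1)}\right],\qquad N=\lceil3D-2\rceil.\tag{7}$$
In particular, $\Phi(D)\sim4\sigma^2/(9D)$ as $D\to\infty$.

### B. A Lower Bound for Arbitrary Policies

The lower bound is weak duality. Its hypothesis is the familiar no-arbitrage condition on the price of a storable good; see, e.g., [13].

**Lemma 2.** Let $p[n]$ be bounded, adapted and jointly stationary with the arrivals. Suppose that $\mathbb E[p[n+1]\mid\mathcal F_n]\ge p[n]-b$ for some $b\ge0$. Then every policy with finite delay satisfies
$$\langle s^2\rangle+2b\langle r\rangle\ge\mathbb E\big[2p[0]a[0]-p[0]^2\big].$$
This holds for any filtration to which the arrivals and the policy are adapted, and for any integrable initial backlog.

*Proof:* Since $s[n]=a[n]+r[n-1]-r[n]$, summation by parts and (1) give
$$\sum_{n=1}^T\mathbb E\,p[n]s[n]=T\,\mathbb E\,p[0]a[0]+\sum_{n=1}^{T-1}\mathbb E\,r[n]\big(p[n+1]-p[n]\big)+o(T).$$
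As $r[n]$ is nonnegative and $\mathcal F_n$-measurable, each term of the last sum is at least $-b\,\mathbb E\,r[n]$. Now use $s^2\ge2ps-p^2$ and divide by $T$. ∎

## IV. Worst-Case Markovian Arrivals

In this section, we construct arrivals for which the output of the optimal filter is a valid price in Lemma 2. In Sections IV-A and IV-B we assume (4) and
$$\frac\sigma\alpha\le\frac1{\sqrt2}\cdot\frac{1-\rho}{1+\rho}.\tag{8}$$
Rescaling the unit of data does not change the delay, so we take $\alpha=1$ in the construction and proofs. Condition (8) then reads $2\Lambda^2\sigma^2\le1$.

### A. The Arrival Chain

Fix $D>1$, take the filter of Lemma 1, and set
$$c=1+\phi_0,\qquad p[n]=\sum_kw_ka[n-k].$$
In each slot, the source either stays silent or sends the batch that makes $p[n]=c$.

The state of the source is a pair $(\mathbf x,j)$. Here $j\ge0$ is the time since the last batch. The vector $\mathbf x=(x_0,\dots,x_{N-1})$ lists that batch and the arrivals in the $N-1$ slots before it. We call $\mathbf x$ *admissible* if $\mathbf x\ge0$, $\sum_kw_kx_k=c$ and $x_0\ge v$.

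In state $(\mathbf x,j)$, the deficit $c-p[n]$ equals
$$y_j=c-\sum_kw_{k+j}x_k.$$
For admissible $\mathbf x$, Lemma 1 gives
$$y_0=0,\qquad y_1\ge\eta c,\qquad y_{j+1}-y_j=\sum_kd_{k+j}x_k\ge vd_j\ge0,\qquad y_j=c\ \ (j\ge N).\tag{9}$$

We define positive numbers $u_j=u_j(\mathbf x)$ by
$$u_0=1,\qquad u_jy_j=\sum_{i=0}^{j-1}e_iu_{j-1-i}\quad(j\ge1).\tag{10}$$
**From state $(\mathbf x,j)$, the next slot is silent with probability $u_{j+1}/u_j$. Otherwise it brings a batch of size $y_{j+1}/w_0$.** Thus $u_j$ is the probability that a batch is followed by at least $j$ silent slots.

Every batch has size at least $\eta c/w_0\ge1/(2\Lambda)\ge\Lambda\sigma^2\ge v$, so admissibility is preserved. The state space is the countable set of states reachable from $(\mathbf x^\circ,0)$, where $\mathbf x^\circ=(c/w_0,0,\dots,0)$.

**Lemma 3.** These rules define an irreducible, positive recurrent Markov chain. Its stationary arrivals have mean $1$ and autocovariance $R$, and
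$$\mathbb E[p[n+1]\mid\mathcal F_n]\ge p[n]-\beta.\tag{11}$$

*Proof:* The proof has four steps.

*Step 1: the transition probabilities.* Subtracting consecutive instances of (10) gives, for $j\ge0$,
$$u_{j+1}y_{j+1}-u_jy_j=\beta u_j-H_j,\qquad H_j=\sum_{i=1}^j(e_{i-1}-e_i)u_{j-i}\ge0.\tag{12}$$
Equivalently,
$$y_{j+1}(u_j-u_{j+1})=u_j(y_{j+1}-y_j-\beta)+H_j.\tag{13}$$
We also have $u_1=\beta/y_1\le\beta/\eta\le\Lambda G_{\min}$. Assuming $u_0\ge\dots\ge u_j$, we show that (13) is nonnegative.

- If $j\le N-2$, then $y_{j+1}-y_j\ge vd_j\ge\beta$.
- If $j=N-1$, then $H_j=\beta-e_j$ and $y_{j+1}-y_j-\beta\ge-v(\beta-e_j)/G_{\min}$. Hence (13) is at least $(\beta-e_j)(1-u_1v/G_{\min})$. This is nonnegative because $u_1v/G_{\min}\le\Lambda v\le1/2$.
- If $j\ge N$, then $H_j\ge(\beta-e_{j-1})u_j+e_{j-1}-e_j$. Hence (13) is at least $e_{j-1}(1-\rho-u_1)$. This is nonnegative because $u_1\le\Lambda\sigma^2\le1/(2\Lambda)\le1-\rho$.

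By induction, $u_{j+1}/u_j\in(0,1]$ for all $j$. The expected deficit in the next slot is $u_{j+1}y_{j+1}/u_j$, which is at most $y_j+\beta$ by (12). This proves (11).

*Step 2: recurrence.* Let $U=\sum_{j=0}^Ju_j$ with $J\ge N$. Summing (10), and using (9) and $\sum_{i\ge0}e_i=\phi_0$, gives $c(U-N)\le\phi_0U$. Thus $U\le cN$, so the expected gap between batches is at most $cN$ for every $\mathbf x$.

By (10), $u_{N-1}\ge(\beta/c)^{N-1}$. A batch that follows at least $N-1$ silent slots leads to $(\mathbf x^\circ,0)$. This state is therefore reached from every state, and its mean return time is finite.

*Step 3: the response to a batch.* Condition on $\mathcal F_0$, on the event $a[0]>0$. Let $\mathbf x_t$ be the vector recorded by a batch in slot $t$. Decomposing according to the last batch in $[0,l]$, we have
$$\sum_{t=0}^l\mathbb E\big[\mathbb 1_{\{a[t]>0\}}u_{l-t}(\mathbf x_t)\mid\mathcal F_0\big]=1\qquad(l\ge0).$$
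The same decomposition, followed by (10), gives for $k\ge0$
$$\begin{aligned}
\mathbb E[c-p[k]\mid\mathcal F_0]&=\sum_{t=0}^k\mathbb E\big[\mathbb 1_{\{a[t]>0\}}u_{k-t}(\mathbf x_t)\,y_{k-t}(\mathbf x_t)\mid\mathcal F_0\big]\\
&=\sum_{i=0}^{k-1}e_i\sum_{t=0}^{k-1-i}\mathbb E\big[\mathbb 1_{\{a[t]>0\}}u_{k-1-i-t}(\mathbf x_t)\mid\mathcal F_0\big]=\phi_0-\phi_k.
\end{aligned}$$
The result does not depend on the state. Multiplying by $a[0]$ and taking expectations yields
$$\mathbb E\,a[0]p[k]=(1+\phi_k)\,\mathbb E\,a[0]\qquad(k\ge0).\tag{14}$$

*Step 4: the moments.* Average (14) over $k$. Since $\phi_k\to0$, the ergodic theorem gives $(\mathbb E\,a[0])^2=\mathbb E\,a[0]$. The mean is positive, so it equals $1$.

Let $\delta_k$ be the true autocovariance minus $R(k)$. By (14), $\sum_jw_j\delta_{|k-j|}=0$ for all $k\ge0$. Subtracting consecutive equations gives
$$\delta_k=\sum_{j=0}^{N-1}\frac{d_j}{w_0}\,\delta_{|k-1-j|}\qquad(k\ge1).\tag{15}$$
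The weights are nonnegative and sum to one, and the weight $d_0/w_0$ on $\delta_{k-1}$ is positive. For $k\le N-1$, all indices in (15) lie in $\{0,\dots,N-1\}$.

Hence, if the maximum of $\delta$ over this set is attained at some $k\ge1$, it is also attained at $k-1$, and so at $0$. The same holds for the minimum. Therefore $\delta$ is constant on this set, and by (15) it is constant everywhere. Since $\sum_jw_j\delta_j=0$, the constant is zero. ∎

### B. The Exact Worst-Case Tradeoff

The upper and lower bounds now meet.

**Theorem 1.** Under (4) and (8), we have $\Delta^*(D)=\Phi(D)$ for every $D>1$. The supremum in (2) is attained by bounded arrivals modulated by a countable Markov chain, and the filter of Lemma 1 is an optimal policy for these arrivals. In particular, (7) is the exact worst-case tradeoff for uncorrelated traffic with $\sigma^2\le\alpha^2/2$.

*Proof:* The arrivals of Lemma 3 belong to $\mathcal A(1,R)$ and are bounded by $c/w_0$. They satisfy $\mathbb E\,p[0]a[0]=1+\phi_0$ and $\mathbb E\,p[0]^2=1+\Phi(D)$. By Lemma 2 and (6), every policy with delay at most $D$ has
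$$\langle s^2\rangle-1\ge2\phi_0-\Phi(D)-2\beta(D-1)=\Phi(D).$$
The filter attains this value on every process in $\mathcal A(1,R)$. ∎

The state of the chain is a function of the past arrivals, so the bound already covers policies that observe it. The worst case is also approached by the arrival chains of [1] when packets are small.

**Corollary 1.** Assume (4) and (8), and let $D>1$ and $\varepsilon>0$. There are an integer $K$ and a stationary irreducible Markov chain $a[n]$ on a finite set of nonnegative integers with the following properties.

1. The mean of $a/K$, and its autocovariances at lags up to $1/\varepsilon$, are within $\varepsilon$ of $\alpha$ and $R$.
2. Every policy with delay at most $D$ has $\langle(s/K)^2\rangle\ge\alpha^2+\Phi(D)-\varepsilon$.

*Proof:* Take a finite set of states containing $(\mathbf x^\circ,0)$. Redirect every transition leaving the set to $(\mathbf x^\circ,0)$, and discard unreachable states. Keep $a$ and $p$ as the same functions of the state. Since $p$ takes its maximum $c$ at $(\mathbf x^\circ,0)$, inequality (11) remains valid.

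The new regeneration cycles are the old ones, cut at their first exit from the set. By dominated convergence, the stationary finite-dimensional laws converge to the old ones as the set grows.

Fix a large set, and assign to its states distinct nonnegative integers $Ka+O(1)$. The arrival count is then itself a Markov chain. For large $K$, its normalized moments and the bound of Lemma 2 are arbitrarily close to those in Theorem 1. ∎

### C. The Role of the Variance Condition

A condition such as (8) cannot be dropped from Theorem 1. When the variance is large, every arrival process allows some improvement on the filter.

**Theorem 2.** Let $R(k)=0$ for $k\ne0$, and let $\sigma>\alpha$. For all sufficiently large integers $N$ and $D=(N+2)/3$, every $a\in\mathcal A(\alpha,R)$ satisfies $\Delta_a(D)<\Phi(D)$.

*Proof:* See Appendix B. ∎

## V. Worst-Case Tradeoff for General Arrival Chains

In this section, $\alpha$ and $R$ are the mean and autocovariance of a Markov chain on $\{0,\dots,A\}$, $A\ge1$, whose transition probabilities are all positive. We call it the *reference chain*. All chains in Figs. 4 and 6 of [1] are of this type. We assume neither (4) nor (8).

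### A. Quadratic Power

Filters remain worst-case optimal to first order at large delays.

**Theorem 3.** For every reference chain,
$$\lim_{D\to\infty}D\,\Delta^*(D)=\lim_{D\to\infty}D\,\Phi(D)=\frac{4v}9.$$

*Proof:* See Appendix C. ∎

The upper bound is attained by $w_k\propto(N-k)^+$ with $N=\lfloor3D-2\rfloor$. This policy uses no traffic statistics.

The lower bound extends to any power function with $P(s)\ge P(\alpha)+P'(\alpha)(s-\alpha)+\gamma(s-\alpha)^2$ for some $\gamma>0$, such as $2^s-1$. The worst-case excess over $P(\alpha)$ is then at least $\gamma\Delta^*(D)$.

### B. Bounded Arrivals and Integer Rates

The batches used so far grow with $D$. The order $1/D$ does not rely on this. Restrict the arrivals to $\{0,\dots,A\}$ and the rates to $\{0,\dots,S\}$ with $S\ge A$, as in [1]. Let $P$ be strictly convex on these rates, and let $\bar P$ be its piecewise linear interpolation.

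**Theorem 4.** Suppose that $\alpha>1$ is not an integer. Over all stationary $\{0,\dots,A\}$-valued arrivals with the mean and autocovariance of the reference chain, the worst-case minimum power at delay $D$ is
$$\bar P(\alpha)+\Theta(1/D).$$
The lower bound holds even if every pair $(a[n],a[n+k])$ must have the same law as under the chain. For the chain itself, the excess over $\bar P(\alpha)$ is $O(e^{-\gamma D})$ for some $\gamma>0$.

*Proof:* See Appendix D. ∎

## VI. Numerical Results

We first evaluate (7) for uncorrelated traffic with $\sigma^2\le\alpha^2/2$. For comparison, sending a fixed fraction $1/D$ of the backlog in each slot gives delay $D$ and excess power $\sigma^2/(2D-1)$.

| Delay $D$ | $4/3$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|
| Filter length $N$ | 2 | 4 | 10 | 28 |
| $\Delta^*(D)/\sigma^2$ | 0.556 | 0.300 | 0.127 | 0.0468 |
| $1/(2D-1)$ | 0.600 | 0.333 | 0.143 | 0.0526 |

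Next, we describe the worst-case arrivals for $\alpha=1$, $\sigma^2=1/2$ and $D=4/3$. Here $w=(2/3,1/3)$ and $c=4/3$.

- A batch $x$ is followed by silence with probability $u_1=1/(8-2x)$, and otherwise by the batch $2-x/2$.
- Silences continue according to $u_j=(u_{j-1}+u_{j-2})/8$, and end with a batch of size $2$.

The bursts are thus initial segments of $2,1,3/2,5/4,\dots$. Over one regeneration cycle, the expected length and the expected amount of data are both $7.23$, and the expected sum of squared arrivals is $10.84$. This agrees with mean $1$ and second moment $3/2$.

Finally, the chain $(\boldsymbol\zeta_2,0)$ of [1] has $\alpha=3/2$ and $R(k)=\frac54\,3^{-|k|}$. Theorems 3 and 4 apply to it. Theorem 1 applies to the superposition of five or more independent copies.

## VII. Conclusion

We have studied the delay-power tradeoff guaranteed by the mean and autocovariance of the traffic. For quadratic power and divisible traffic, it equals the tradeoff of the best linear filter under (4) and (8). For the moments of any finite chain with positive transitions, it is asymptotic to $4v/(9D)$. We have not determined the exact curve at finite delays outside (4) and (8). In particular, for uncorrelated traffic, Theorems 1 and 2 leave open the range $1/\sqrt2<\sigma/\alpha\le1$.

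## Appendix A: Proof of Lemma 1

*Optimality conditions.* First allow infinite support. The feasible set in (3) is compact in $\ell^1$ and the objective is continuous, so a minimizer $w$ exists. The unit mass at $0$ is strictly feasible. Hence, for some $\beta\ge0$, the vector $w$ minimizes
$$\sum_{j,k}w_jw_kR(j-k)+2\beta\sum_kkw_k$$
over probability vectors with finite mean.

The first term is always positive and has infimum zero, so $\beta>0$. The delay constraint is therefore active. Differentiating towards each unit mass shows that, for some $\theta$,
$$\phi_k\ge\beta(\theta-k)\quad(k\ge0),\qquad\text{with equality if }w_k>0.\tag{16}$$
Since $\phi\ge0$, the support is finite. Let $N-1$ be its largest point. As $D>1$, we have $N\ge2$.

*Part 1.* By (4), $\phi$ is nondecreasing up to the first support point. By (16), that point must be $0$. Also by (4), the second difference of $\phi$ is nonnegative wherever $w_k=0$. Between support points, $\phi$ therefore lies on or below its chord. Thus equality holds in (16) for all $0\le k\le N-1$.

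This gives $e_k=\beta$ for $0\le k\le N-2$, and $e_{N-1}\le\beta$. For $k\ge N-1$, $\phi_k$ is a nonnegative combination of the sequences $\rho_l^{k-N+1}$, which gives the rest of part 1. Since $e_k\le0$ for $k<0$, we also have $e_k\le\beta$ on all of $\mathbb Z$.

*The inverse of $R$.* We claim that
$$\frac1{G(\omega)}=\frac1v+\sum_{i\ge1}\nu_i(2-2\cos i\omega),\qquad \nu_i\ge0,\quad\nu_{i+1}\le\rho\nu_i.\tag{17}$$
This is a case of the classical duality between Stieltjes and complete Bernstein functions [14], and we verify it directly. It is trivial if all $\rho_l$ vanish. Otherwise put $z=2-2\cos\omega$, so that
$$G=\sum_l\frac{\sigma_l^2(1-\rho_l^2)}{(1-\rho_l)^2+\rho_lz}.$$
This is a nonnegative constant plus simple poles with positive residues, located in $z\le-(1-\rho)^2/\rho$. It decreases between poles. Its zeros $-z_m$ are therefore real and simple, and lie to the left of the rightmost pole. Partial fractions give
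$$\frac1G=\frac1v+b_0z+\sum_mb_m\frac z{z+z_m},\qquad b_0,b_m\ge0.$$
Write $z_m=(1-\gamma)^2/\gamma$ with $0<\gamma<\rho$. Then
$$\frac z{z+z_m}=\frac{1-\gamma}{1+\gamma}\sum_{i\ge1}\gamma^i(2-2\cos i\omega),$$
while $b_0z$ contributes only to $\nu_1$. This proves (17).

Convolution with $R$ is thus inverted by the operator
$$(Lf)_k=f_k/v+\sum_{j\ne k}\nu_{|k-j|}(f_k-f_j).$$
Its off-diagonal entries are nonpositive. Its diagonal entry is the mean of $1/G$, which is at most $1/G_{\min}$.

*Part 2.* We have $w=L\phi$, and so $d=Le=\beta/v-L(\beta-e)$. Since $\beta-e\ge0$, the first inequality follows.

For the second, set $\eta=\min\{1-\rho,1/\theta\}$. If $k\ge N-1$, then $d_k=w_k\ge\eta w_k$. For smaller $k$, let $\psi_j=\beta(\theta-j)-\phi_j$. This is nonnegative for $j<0$, zero for $0\le j<N$, and nonpositive for $j\ge N$. On linear sequences, $L$ acts as multiplication by $1/v$. Hence, for $0\le k<N$,
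$$w_k=\frac{\beta(\theta-k)}v+w_k^--w_k^+,\qquad w_k^-=\sum_{j<0}\nu_{k-j}\psi_j,\quad w_k^+=\sum_{j\ge N}\nu_{j-k}|\psi_j|.$$
By (17), $w_{k+1}^-\le\rho w_k^-$ and $w_{k+1}^+\ge w_k^+\ge0$. For $k\le N-2$, it follows that
$$d_k\ge\beta/v+(1-\rho)w_k^-\ge\eta\,(\beta\theta/v+w_k^-)\ge\eta w_k.$$
In particular $w$ is nonincreasing, so its support is $\{0,\dots,N-1\}$.

*Part 3.* We have $\sigma^2w_0\le\phi_0=\beta\theta$. By (16), $v=\sum_k\phi_k\ge\beta\theta^2/2$. Thus $w_0\theta\le2v/\sigma^2\le2\Lambda$. Since also $w_0/(1-\rho)\le\Lambda$, we get $w_0\le2\Lambda\eta$.

Next, $\beta\theta=\phi_0\le\sigma^2\le\Lambda G_{\min}$. Moreover, $\beta=e_0\le R(0)-R(1)\le(1+\rho)G_{\min}$, so $\beta/(1-\rho)\le\Lambda G_{\min}$. Hence $\beta\le\Lambda G_{\min}\eta$. ∎

## Appendix B: Proof of Theorem 2

Take $\alpha=1$, and put $B=\sigma^2>1$ and $Z=N(N+1)/2$. Define
$$W[n]=\sum_{k=0}^{N-1}a[n-k],\qquad Y[n]=\sum_{k=0}^{N-1}(N-k)a[n-k].$$
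The optimal filter sends $s[n]=Y[n]/Z$, and $Y[n+1]-Y[n]=Na[n+1]-W[n]$. Suppose that $\Delta_a(D)=\Phi(D)$. We derive a contradiction in three steps.

*Step 1: the conditional mean.* The function $\Delta_a$ is convex, as one sees by averaging policies, and it lies below $\Phi$. By (7), $\Phi$ is differentiable at $D$ with slope $-2B/Z$. Hence the filter minimizes $\langle s^2\rangle+(2B/Z)\langle r\rangle$ over all policies.

Let $\lambda[n]=B+\mathbb E[Y[n+1]-Y[n]\mid\mathcal F_n]$. Postpone a small fraction of $s[n]$ by one slot whenever $\lambda[n]<0$. The derivative of the cost in this fraction is $(2/Z)\,\mathbb E[s[n]\min\{\lambda[n],0\}]$. Optimality gives $\lambda[n]\ge0$ where $s[n]>0$, and this is automatic where $s[n]=0$.

The prescribed moments give $\mathbb E\,\lambda[n]a[n-k]=B-\sigma^2=0$ for $0\le k<N$. Therefore, almost surely,
$$\mathbb E[a[n+1]\mid\mathcal F_n]=\frac{W[n]-B}N\qquad\text{on }\{W[n]>0\}.\tag{18}$$
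In particular, $W[n]$ almost surely avoids $(0,B)$.

*Step 2: small batches are excluded.* Let $\varepsilon=\min\{1/2,(B-1)/4\}$. Call slot $n$ *regular* if
$$\Big|\sum_{k=0}^{j-1}a[n-k]-j\Big|\le\varepsilon N\qquad\text{for all }j\le N.$$
Apply Chebyshev's inequality on a grid of mesh about $\varepsilon N/4$, and use monotonicity of the sums between grid points. This shows that a slot is regular with probability $1-O(1/N)$, uniformly over $\mathcal A(1,R)$.

Suppose that, with positive probability, $n$ is regular and $0<a[n+1]<B$. While $W[t]>0$, the event $a[t+1]\le(W[t]-B)/N$ has positive conditional probability by (18). It lowers $Y$ by at least $B$. With positive probability, these events therefore occur successively from $t=n+1$ until $W$ vanishes.

Along such a path, put $x_j=a[n+j]-1$. Regularity gives $x_j\le\varepsilon+N^{-1}\sum_{i=1}^{j-1}x_i$ for $2\le j\le N+1$. By induction, for large $N$,
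$$x_j\le(\varepsilon+B/N)(1+1/N)^{j-2}<B-1.$$
Each later arrival is at most the average of the preceding $N$. Thus all arrivals after slot $n$ on this path are below $B$. One slot before $W$ vanishes, it equals the last positive arrival, and so lies in $(0,B)$. This is impossible.

*Step 3: the fluctuations are too large.* After a regular slot, the next arrival lies in $\{0\}\cup[B,\infty)$ and has conditional mean at most $1+\varepsilon$. It is therefore zero with conditional probability at least $c_0=1-(1+\varepsilon)/B>0$. In that case $Y$ falls by $W[n]\in[N/2,3N/2]$.

Let $f(y)=((y-y_*)^+)^2$ with $y_*=Z-N^{7/4}$. Since $Y[n]$ has mean $Z$ and variance at most $BN^3$, we have $Y[n]\ge y_*+2N$ with probability $1-o(1)$. Stationarity, convexity of $f$ and $\lambda\ge0$ now give
$$0=\mathbb E\big[f(Y[n+1])-f(Y[n])\big]\ge-2B\,\mathbb E(Y[n]-y_*)^++(c_0-o(1))\frac{N^2}4.$$
The first term on the right is $O(N^{7/4})$, so this is a contradiction for large $N$. ∎

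## Appendix C: Proof of Theorem 3

*Upper bound.* Take $w_k\propto(N-k)^+$ with $N=\lfloor3D-2\rfloor$. The numbers $N\sum_jw_jw_{j+k}$ are uniformly bounded and tend to $4/3$ for each $k$. Since $R$ is absolutely summable, $\Phi(D)\le(4v/9+o(1))/D$.

For the lower bound, we remove most of the long-run variance from the reference chain. We then restore it using the arrivals of Theorem 1.

*Step 1: blocks.* Divide time into blocks of $m$ slots. Call the last slots of the blocks the *skeleton*. Given the arrivals on the skeleton, the interiors of the blocks are independent. Let $X\in\{0,\dots,A\}^{m-1}$ be one interior, with conditional mean $\mu$ and conditional covariance matrix $\Sigma$. The following estimates, as $m\to\infty$, are uniform over the two endpoint values.

Under the conditioning, $X$ is an inhomogeneous Markov chain whose transition probabilities are bounded below. Its covariances therefore decay geometrically, uniformly in $m$. Far from both endpoints, its finite-dimensional laws approach the stationary ones. Hence
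$$\|\mu-\alpha\mathbf 1\|_2=o(\sqrt m),\qquad\|\Sigma\mathbf 1-v\mathbf 1\|_2=o(\sqrt m).$$
Given its odd coordinates, the even coordinates of $X$ are independent with variances bounded below, and vice versa. Thus the eigenvalues of $\Sigma$ are bounded away from zero, and $v>0$.

It follows that $z=\Sigma^{-1}\mu$ satisfies $\|z-(\alpha/v)\mathbf 1\|_2=o(\sqrt m)$. Consequently,
$$K:=\mu^{\mathsf T}z=m\alpha^2/v+o(m),\qquad z^{\mathsf T}X\ge-o(m)\ \text{ for every value of }X.$$

*Step 2: removing variance.* Fix $\varepsilon\in(0,1)$ and let $\kappa=(1-\varepsilon^2)v/(\alpha^2m)$. For bounded $\tau$ and $t=\tau/K$,
$$\frac{(1+t)^2}{1+t^2K}=1+\frac{2\tau-\tau^2}K+O(K^{-2}).$$
For large $m$, we can therefore choose $\tau=1-\varepsilon+o(1)$ so that the left side equals $1+\kappa$. Put $\zeta=1+t\,z^{\mathsf T}(X-\mu)$. Then
$$\zeta\ge\varepsilon-o(1)>0,\qquad\mathbb E\,\zeta^2=1+t^2K,\qquad\mathbb E\,\zeta X=(1+t)\mu.$$
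Reweight the law of $X$ by the density $\zeta^2/(1+t^2K)$. Under the new law, let
$$V=\frac{1+t^2K}{1+t}\cdot\frac X\zeta.$$
This vector is nonnegative and satisfies
$$\mathbb E\,V=\mu,\qquad\mathbb E\,VV^{\mathsf T}=\frac{\Sigma+\mu\mu^{\mathsf T}}{1+\kappa}.\tag{19}$$

*Step 3: restoring variance.* Take $m$ large enough that $\kappa\le1/2$. Let $M_i$ be the uncorrelated worst-case process of Theorem 1 with mean $1$, variance $\kappa$ and delay target $D'=1+(D+m)/(m-1)$. Denote its parameters by $w$, $\phi_0$, $\beta$, and its tradeoff (7) by $\Phi_\kappa$.

Keep the skeleton of the reference chain. Fill the interior of block $i$ with $M_iV_i$, where the $V_i$ are independent given the skeleton, and $M$ is independent of everything else. We have $\mathbb E\,M_i^2=1+\kappa$, and $\mathbb E\,M_iM_j=1$ for $i\ne j$. By (19), all first and second moments equal those of the reference chain. A uniform random shift over $m$ slots gives a process in $\mathcal A(\alpha,R)$.

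*Step 4: the lower bound.* Consider a policy with delay at most $D$. Let $\bar a_i$ and $\bar s_i$ be the average arrival and rate in block $i$, and let $\bar r_i$ be the backlog at its end divided by $m$. These obey the same queue recursion. They are adapted to the filtration that reveals the shift, the skeleton and all $V_j$ at the start, and $M_i$ at step $i$.

By convexity, $\langle\bar s^2\rangle\le\langle s^2\rangle$. The backlog at the end of a block exceeds any backlog within it by at most the arrivals of that block. With $\alpha'=\alpha(m-1)/m$, this gives
$$\langle\bar r\rangle\le\alpha(D/m+1)=\alpha'(D'-1).$$
We also have $\mathbb E[\bar a_i\mid M]=\alpha/m+\alpha'M_i$. Apply Lemma 2 with $p_i=\alpha/m+\alpha'\sum_kw_kM_{i-k}$ and $b=\alpha'\beta$. Using (6), we obtain
$$\langle s^2\rangle-\alpha^2\ge\alpha'^2\big[2\phi_0-\Phi_\kappa(D')-2\beta(D'-1)\big]=\alpha'^2\,\Phi_\kappa(D').$$
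By (7),
$$\liminf_{D\to\infty}D\,\Delta^*(D)\ge(1-\varepsilon^2)\Big(1-\frac1m\Big)^3\frac{4v}9.$$
Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Let $\ell$ be the affine function that agrees with $\bar P$ on $I=[\lfloor\alpha\rfloor,\lceil\alpha\rceil]$.

*Upper bounds.* Use frames of $\lfloor D/2\rfloor$ slots, and send the arrivals of each frame as evenly as possible during the next one. The delay is at most $D$. The power is $\mathbb E\,\bar P(\bar a)$, where $\bar a$ is the average arrival in a frame.

Since $\alpha$ is interior to $I$, we have $\bar P(x)\le\ell(x)+C(x-\alpha)^2$ for some constant $C$. The excess power is thus at most $C\operatorname{Var}\bar a=O(1/D)$. It is also $O(\Pr\{\bar a\notin I\})$. For the reference chain, this probability is exponentially small in $D$, by the standard large-deviation bound for finite irreducible chains.

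*Lower bound.* Use the blocks of Appendix C with $m=2A$. Choose a prime $\pi$ such that, for all endpoint values, the interior of a block is identically zero with probability at least $1/\pi$. The reference chain can then be generated as follows. Draw the skeleton, and mark each block independently with probability $1/\pi$. Marked blocks get a zero interior, and the others get an independent draw from the residual conditional law.

We replace the marks by pairwise independent ones, using the standard linear construction; cf. [15]. Let $J$ be the least multiple of $4$ with $J\ge32\alpha D$. Group the blocks into frames of $J$ blocks, that is, $T=2AJ$ slots. Let $t$ be least with $\pi^{t-1}\ge J$, and choose distinct vectors $z_1,\dots,z_J\in\mathbb F_\pi^t$ with first coordinate $1$. For each frame, draw an independent uniform $U\in\mathbb F_\pi^t$, and mark block $i$ if $z_i\cdot U=0$.

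Any two marks are independent and have the correct probability, so all pair laws of the arrivals are unchanged. A uniform shift over $T$ slots makes the process stationary.

The event $U=0$ has probability at least $1/(\pi^2J)$, and is independent of the backlog $x$ at the start of the frame. On this event, at most $AJ=T/2$ packets arrive in the frame. At least $T/2-x$ of its slots must then have rate zero.

In each of the last $J/4$ slots of the previous frame, the backlog is at least $x-T/8$. Hence, for a policy with delay at most $D$, the long-run mean of $x$ over frames is at most
$$8A\alpha D+T/8\le T/4.$$
The long-run fraction of slots with rate zero is therefore at least $1/(4\pi^2J)$.

Finally, $P(s)\ge\ell(s)$ for every rate. Moreover, $P(0)>\ell(0)$, by strict convexity and $\alpha>1$. Since the average rate is $\alpha$, the power exceeds $\bar P(\alpha)$ by at least $(P(0)-\ell(0))/(4\pi^2J)$, which is of order $1/D$. ∎
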